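# Convergence Thresholds for Learning Languages with Subsequence Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kontorovich, Cortes and Mohri proved that every piecewise-testable language has a positive margin under the subsequence kernel, and proposed learning these languages with support vector machines (SVMs). We ask whether the SVM converges to the target language. It need not: on a suitable enumeration of all labeled strings, it misses the language $a^+b^+$ infinitely often, and on random examples its error for that language can decrease arbitrarily slowly. The proof rests on an exact computation of the optimal hyperplane, which has infinite support.

We then determine exactly how much damping repairs the algorithm. Over $q\ge2$ letters, give subsequences of length $n$ the weight $\lambda^n$, with $0<\lambda\le1$. The SVM identifies all piecewise-testable languages in the limit if and only if $\lambda<1/(q-1)$. It has a distribution-free error bound for each of them if and only if $\lambda\le1/q$. Both conditions are weaker than boundedness of the kernel.

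*Key words:* support vector machines, kernels, piecewise-testable languages, identification in the limit, learning curves.

## 1 Motivation

Learning a language with a kernel method involves two claims: that some hyperplane separates the language from its complement, and that the algorithm finds one. The theory of kernels for regular languages has concentrated on the first.

Kontorovich, Cortes and Mohri [11] showed that each piecewise-testable (PT) language is separated, in the space of subsequence features, by a weight vector with finite support and hence with a positive margin. Separability results followed for rational kernels [3], for a universal kernel covering all regular languages [12], and for subregular classes with fixed parameters [9]. Identification in the limit [7] is known for other learners, for example for PT languages of a fixed level [6] and for languages that lie *in* a hyperplane [2].

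For the second claim, the available tools are margin bounds. These depend on the radius of the data, including the recent sharp bound of Hanneke and Kontorovich [8]. The subsequence embedding has infinite radius. Accordingly, Theorem 4 of [11] assumes a bound on the feature vectors. The $O(1/m)$ estimate that follows it assumes that the support vectors stay bounded, and uses the finite support of the optimal hyperplane. That last property is proved for surjective feature mappings [11, Proposition 2], which the subsequence mapping is not.

This paper determines what happens without these assumptions. We allow a decay factor $\lambda\in(0,1]$, a device borrowed from Lodhi et al. [13] and applied here to the length of a subsequence. The kernel of [11] is the case $\lambda=1$. Over $q\ge2$ letters, the SVM behaves as follows on the worst fixed PT target.

| Decay factor | Distribution-free bound | Identification in the limit | Error under a fixed distribution |
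|---|---|---|---|
| $\lambda\le\frac1q$ | $O(1/m)$ | yes | exponentially small |
| $\frac1q<\lambda<\frac1{q-1}$ | none | yes | exponentially small |
| $\lambda\ge\frac1{q-1}$ | none | no | arbitrarily slow |

The original kernel is in the last row for every $q\ge2$. The kernel is bounded only for $\lambda<1/q$, where the $O(1/m)$ rate is classical [17]. The three rates recall the trichotomy of Bousquet et al. [1]. That theorem concerns the best learner for a class, whereas each of our lower bounds concerns one algorithm and one target with a positive margin.

Section 2 fixes notation. Section 3 computes the optimal hyperplane of $a^+b^+$, and Section 4 uses it to prove the failure of convergence. Section 5 proves convergence for $\lambda<1/(q-1)$. Section 6 locates the threshold for distribution-free bounds. The Appendix treats soft margins, offsets and the perceptron.

## 2 Preliminaries

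Throughout, $\Sigma$ has $q\ge2$ letters, including $a$ and $b$, and $0<\lambda\le1$. We write $u\sqsubseteq x$ when $u$ is a subsequence of $x$, and $\text{Ш}(u)=\{x:u\sqsubseteq x\}$. We write $x\sim_\ell x'$ when $x$ and $x'$ have the same subsequences of length at most $\ell$. This equivalence has finitely many classes, and a language is PT if it is a union of classes for some $\ell$ [16]. By Higman's theorem [10], every set of strings has finitely many $\sqsubseteq$-minimal elements.

The *weight* of $U\subseteq\Sigma^*$ is $\mu(U)=\sum_{u\in U}\lambda^{|u|}$. The vector $\phi(x)\in\ell_2(\Sigma^*)$ has coordinate $\lambda^{|u|/2}$ at each $u\sqsubseteq x$ and zero elsewhere. Set
$$K(x,z)=\langle\phi(x),\phi(z)\rangle=\mu(\{u:u\sqsubseteq x,\ u\sqsubseteq z\}),\qquad \kappa(x)=K(x,x).$$
Thus $1\le K(x,z)\le\min(\kappa(x),\kappa(z))$. The automaton of [11, Section 6], with weight $\lambda$ on each transition, computes $K(x,z)$ in $O(q|x||z|)$ arithmetic operations.

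Given a PT target $L$, let $y_x=1$ for $x\in L$ and $y_x=-1$ otherwise. We use two results of [11].

* There is a *decisive* string $v$, that is, one with $\text{Ш}(v)\subseteq L$ or $\text{Ш}(v)\cap L=\emptyset$ [11, Lemma 1].
* There is a finitely supported $w^\circ$ with $y_x\langle w^\circ,\phi(x)\rangle\ge1$ for all $x$. This is [11, Corollary 1], after lowering the coordinate of the empty string $\epsilon$ slightly and rescaling. We put $\Lambda=\|w^\circ\|^2$.

On a finite sample $S\subseteq\Sigma^*$, the SVM [4,17] returns the vector $w_S$ of least norm subject to $y_x\langle w,\phi(x)\rangle\ge1$ for $x\in S$. Its *score* is $f_S(x)=\langle w_S,\phi(x)\rangle$ and its hypothesis is $L_S=\{x:f_S(x)>0\}$. A feasible vector $w$ equals $w_S$ if and only if
$$w=\sum_{z\in S}\alpha_zy_z\phi(z),\qquad\alpha_z\ge0,\qquad \alpha_z>0\Rightarrow y_z\langle w,\phi(z)\rangle=1. \tag{1}$$
In particular, $w_S$ has finite support, so $f_S$ is bounded and $L_S$ is PT. Taking the inner product of (1) with $w_S$ gives
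$$\sum_{z\in S}\alpha_z=\|w_S\|^2\le\Lambda. \tag{2}$$

The SVM *identifies $L$ in the limit* if, for every enumeration $x_1,x_2,\ldots$ of $\Sigma^*$, we have $L_{\{x_1,\ldots,x_m\}}=L$ for all large $m$. The weight vectors need not stabilize. For a distribution $D$ on $\Sigma^*$, the *learning curve* is
$$e_m(L,D)=\mathrm E\,[D(L_S\triangle L)],$$
where $S$ consists of $m$ independent draws from $D$.

## 3 An Optimal Hyperplane with Infinite Support

In this section and the next, the target is
$$L_0=\text{Ш}(ab)\setminus\text{Ш}(ba).$$
It consists of the strings whose projection on $\{a,b\}$ lies in $a^+b^+$. We solve the SVM problem exactly, both on the samples $\Sigma^{\le n}$ and on all of $\Sigma^*$.

Fix $N\in\{1,2,\ldots\}\cup\{\infty\}$ and consider the recurrence
$$B_{n-1}-B_n=\lambda(B_n-B_{n+1})+\lambda(1+\lambda)B_n\qquad(2\le n\le N). \tag{3}$$
For finite $N$, take $B_N>0$ and $B_n=0$ for $n>N$. Solving backwards gives $B_1>\cdots>B_N>0$. For $N=\infty$, take $B_n=B_1\zeta^{n-1}$ with $B_1>0$, where $\zeta$ is the root in $(0,1)$ of $\lambda\zeta^2-(1+\lambda)^2\zeta+1$. Define
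$$s_n=\frac{\lambda^{n+1}(B_{n-1}-B_n)}{1+\lambda},\qquad t_n=\lambda^{n+2}B_n,\qquad r=2\lambda^2B_1,\qquad h=\frac{2-\lambda^2}{(1+\lambda)^2},$$
and scale $(B_n)$ so that $r+s_2+t_1=2$. Equation (3) says that $s_n=s_{n+1}+t_n$, hence
$$r+s_{i+1}+\sum_{n=1}^it_n=2\qquad(1\le i\le N). \tag{4}$$
Since $s_2\le t_1=\lambda r/2$, we have $s_2<1$ and $r\ge2/(1+\lambda)\ge h>0$.

Define coefficients $c_u$ by the following table, all others being zero.

| $u$ | $\epsilon$ | $a,\ b$ | $ab$ | $ba$ | $a^n,\ b^n$ $(n\ge2)$ | $a^nb,\ ab^n$ $(n\ge2)$ | $a^nba,\ bab^n$ $(n\ge1)$ |
|---|---|---|---|---|---|---|---|
| $c_u$ | $-1-h$ | $h$ | $2-h$ | $-r$ | $-s_n$ | $s_n$ | $-t_n$ |

Let $w^{(N)}=(\lambda^{-|u|/2}c_u)_u$, whose score is $g_N(x)=\sum_{u\sqsubseteq x}c_u$. Both $g_N$ and $L_0$ are invariant under the symmetry that reverses a string and exchanges $a$ with $b$. Call $x$ *exceptional* if its projection is $a^ib^ja^k$ or $b^ka^jb^i$ with $i>N$ and $j,k\ge1$.

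**Lemma 1 (Scores)** *If $x$ is exceptional, then $g_N(x)=-1+s_{N+1}$. Otherwise $y_xg_N(x)\ge1$, with equality on $L_0$, at $a$ and $b$, and at $a^nba$ and $bab^n$ for $1\le n\le N$.*

**Proof.** We may assume $x\in\{a,b\}^*$. The last three columns of the table contribute at most $0$ to $g_N(x)$, since each term $s_n$ comes with a term $-s_n$.

If $x\in a^+b^+$, these columns contribute exactly $0$ and the first four contribute $1$. If $ab\not\sqsubseteq x$, the first four contribute $-1-h$, $-1$ or $-1+h-r$. So $g_N(x)\le-1$, with equality at $a$ and $b$. If $x$ contains both $aba$ and $bab$, then
$$g_N(x)\le1-r-2t_1\le1-r-s_2-t_1=-1.$$

Up to symmetry, the remaining strings are $a^ib^ja^k$ with $i,j,k\ge1$. The terms of $b^n$ and $ab^n$ cancel, leaving
$$g_N(a^ib^ja^k)=1-r-\sum_{n=i+1}^{i+k}s_n-\sum_{n=1}^it_n.$$
For $i\le N$, this is at most $-1$ by (4), with equality when $k=1$. For $i>N$, the first sum vanishes and the second equals $2-r-s_{N+1}$. □

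**Theorem 1** *For finite $N$, the SVM returns $w^{(N)}$ on the sample $\Sigma^{\le N+2}$. The vector of least norm satisfying the constraints of all strings is $w^{(\infty)}$, which has infinite support. For $\lambda=1$,*
$$\|w^{(\infty)}\|^2=\frac{369-32\sqrt3}{44}.$$

**Proof.** Put $G=(2-h)/\lambda^2$ and $A_n=(B_{n-1}+\lambda B_n)/(1+\lambda)$ for $n\ge2$. Define
$$\alpha_a=\alpha_b=\frac{2+\lambda}{\lambda(1+\lambda)},\qquad\alpha_{ab}=G+2(B_1-A_2),$$
$$\alpha_{a^nb}=\alpha_{ab^n}=A_n-A_{n+1}\quad(n\ge2),\qquad\alpha_{a^nba}=\alpha_{bab^n}=B_n-B_{n+1}\quad(n\ge1),$$
and $\alpha_z=0$ otherwise. These numbers are nonnegative. By Lemma 1, $\alpha_z>0$ implies $y_zg_N(z)=1$.

Let $W(u)=\sum_{z\sqsupseteq u}\alpha_zy_z$. The sums telescope to
$$W(\epsilon)=G-2\alpha_a=-1-h,\quad W(a)=G-\alpha_a=h/\lambda,\quad W(ab)=G,\quad W(ba)=-2B_1,$$
$$W(a^n)=A_n-B_{n-1},\quad W(a^nb)=A_n-B_n\quad(n\ge2),\qquad W(a^nba)=-B_n\quad(n\ge1).$$
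Apart from these strings and their symmetric images, $W$ vanishes. In every case $\lambda^{|u|}W(u)=c_u$, so $w^{(N)}=\sum_z\alpha_zy_z\phi(z)$.

For finite $N$, the strings with $\alpha_z>0$ have length at most $N+2$, and exceptional strings are longer. The first claim follows from (1).

For $N=\infty$, no string is exceptional. The series converges absolutely in $\ell_2$, because its coefficients decay geometrically while $\kappa(z)=O(|z|+1)$ on their support. Every feasible $w$ therefore satisfies
$$\langle w,w^{(\infty)}\rangle\ge\sum_z\alpha_z=\|w^{(\infty)}\|^2,$$
which proves optimality. Finally, $\sum_z\alpha_z=2\alpha_a+G+4B_1$. For $\lambda=1$ we have $\alpha_a=3/2$, $G=7/4$, $\zeta=2-\sqrt3$ and $B_1=4/(5+\sqrt3)$. □

Since $0<s_{N+1}\le s_2<1$, the hypothesis on $\Sigma^{\le N+2}$ is exactly $L_0$. However, all exceptional strings miss their margin constraint by the same amount $s_{N+1}$. We next show that these deficits can be made to add up.

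## 4 Failure of Convergence

Call a finite set $X$ of strings *$\eta$-scattered* if $\kappa(x)\ge1/\eta$ for all $x\in X$ and $K(x,x')\le\eta\,\kappa(x)$ for all distinct $x,x'\in X$. The SVM corrects the members of such a set almost independently.

**Lemma 2 (Adding a scattered set)** *Fix a finite sample $S$ and an integer $M$, and let $\xi_x=\max(0,1-y_xf_S(x))$. As $\eta\to0$,*
$$f_{S\cup X}(z)=f_S(z)+\sum_{x\in X}y_x\xi_x\frac{K(x,z)}{\kappa(x)}+o(1),$$
*uniformly over all $z\in\Sigma^*$ and all $\eta$-scattered sets $X$ with $|X|\le M$.*

**Proof.** For small $\eta$, the set $X$ is disjoint from $S$. Put $\psi_x=y_x\phi(x)/\kappa(x)$ for $x\in X$. Then $\|\psi_x\|\le\sqrt\eta$ and $y_x\langle\psi_x,\phi(x)\rangle=1$. Moreover, $|\langle\psi_x,\phi(z)\rangle|$ is at most $1$ for all $z$, and is $O(\eta)$ for $z\in(S\cup X)\setminus\{x\}$.

As $f_S$ is bounded, $\xi_x=O(1)$. The vector $w_S+\sum_x\xi_x\psi_x$ thus meets the constraints of $S\cup X$ up to $O(\eta)$. Rescaling it shows that $\|w_{S\cup X}\|\le\|w_S\|+o(1)$. Since $w_S$ has least norm in a convex set containing $w_{S\cup X}$,
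$$\|w_{S\cup X}-w_S\|^2\le\|w_{S\cup X}\|^2-\|w_S\|^2=o(1). \tag{5}$$

By (1), write $w_{S\cup X}=\bar w+\sum_{x\in X}\theta_x\psi_x$, where $\theta_x\ge0$ and $\bar w$ collects the terms from $S$. By (2), the score of $\bar w$ is uniformly $O(1)$. If the largest $\theta_x$ is positive, its constraint is an equality, which gives $1\ge\theta_x(1-M\eta)-O(1)$. Hence all $\theta_x$ are $O(1)$, and (5) yields $\|\bar w-w_S\|=o(1)$.

Both $\bar w$ and $w_S$ are supported on the fixed finite set of subsequences of strings in $S$. Their scores therefore differ by $o(1)$ uniformly on $\Sigma^*$. In particular, for $x\in X$,
$$y_xf_{S\cup X}(x)=y_xf_S(x)+\theta_x+o(1).$$
The left side is at least $1$, with equality when $\theta_x>0$. Thus $\theta_x=\xi_x+o(1)$, and the lemma follows. □

**Lemma 3 (Existence of scattered sets)** *Suppose $\lambda(q-1)\ge1$. There are strings $z_{i,j}$, $i,j\ge1$, with projection $a^{i+1}b^{j+1}$ and $\sqsubseteq$-increasing in each index, with the following property. For all $n_0$, $M$ and $\eta>0$, some $M$ of them with $i,j\ge n_0$ form an $\eta$-scattered set.*

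**Proof.** The hypothesis allows us to choose $\Gamma\subseteq\Sigma\setminus\{a,b\}$ with $\lambda|\Gamma|<1\le\lambda(|\Gamma|+1)$. Let $\gamma$ list the letters of $\Gamma$ once each, so that $\gamma=\epsilon$ when $\lambda=1$. Put
$$z_{i,j}=(\gamma a)^i\,ab\,(b\gamma)^j,\qquad k_i=\kappa((\gamma a)^i)=\kappa((b\gamma)^i).$$
Then $\mu(\Gamma^*)<\infty$, whereas $k_i$ increases to $\mu((\Gamma\cup\{a\})^*)=\infty$.

The strings $u\,ab\,u'$ with $u\sqsubseteq(\gamma a)^i$ and $u'\sqsubseteq(b\gamma)^j$ are distinct, since the first $b$ locates the factorization. Hence
$$\kappa(z_{i,j})\ge\lambda^2k_ik_j. \tag{6}$$

A common subsequence of $z_{i,j}$ and $z_{i',j'}$ avoids $ba$. It thus factors as $u_1u_2u_3$, where $u_1$ ends at its last $a$, $u_3$ starts at its first $b$, and $u_2\in\Gamma^*$. Either $u_1$ is empty, or it is a subsequence of $(\gamma a)^{\min(i,i')}$ followed by $a$. The possible $u_1$ therefore have total weight at most $2k_{\min(i,i')}$. The same argument applies to $u_3$, so
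$$K(z_{i,j},z_{i',j'})\le4\mu(\Gamma^*)\,k_{\min(i,i')}\,k_{\min(j,j')}. \tag{7}$$

Choose $n_0<n_1<\cdots<n_M$ and take the index pairs $(n_l,n_{M+1-l})$, $1\le l\le M$. Of any two such pairs, each exceeds the other in one coordinate. By (6) and (7), the resulting set is $\eta$-scattered once $k_{n_1}$ and all the ratios $k_{n_{l+1}}/k_{n_l}$ are large enough. □

**Proposition 1** *Suppose $\lambda(q-1)\ge1$. Every finite sample is contained in a finite sample $S$ with the following property. For each $T$, there is a set $Y\subseteq L_0$ of size $T$ such that, for all $Y'\subseteq Y$, the score $f_{S\cup Y'}$ is negative on $Y\setminus Y'$.*

**Proof.** Choose $N$ so that $S_0=\Sigma^{\le N+2}$ contains the given sample. Put $\delta=s_{N+1}>0$ and fix $M\ge8/\delta$. Let $Z$ be an $\eta$-scattered set of $M$ strings $z_{i,j}$ with $i,j\ge N$, and let $X=\{za:z\in Z\}$.

Sorting subsequences according to whether they end in $a$ gives $K(za,z'a)\le2K(z,z')$ for all $z,z'$. So $\kappa(z)\le\kappa(za)\le2\kappa(z)$, and $X$ is $2\eta$-scattered. Its members are exceptional. By Theorem 1 and Lemma 1, each has label $-1$ and deficit $\xi_x=\delta$ with respect to $S_0$.

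Let $S=S_0\cup X$, and let $n$ be the largest index occurring in $Z$. For $i,j\ge n$ and $z\in Z$ we have $z\sqsubseteq z_{i,j}$, hence $K(za,z_{i,j})\ge\kappa(z)\ge\kappa(za)/2$. For small $\eta$, Lemma 2 gives
$$f_S(z_{i,j})\le1-M\delta/2+o(1)\le-2\qquad\text{for all }i,j\ge n.$$

Now fix $S$, and let $Y$ be an $\eta'$-scattered set of $T$ strings $z_{i,j}$ with $i,j\ge n$. Apply Lemma 2 to $S$ and a subset $Y'\subseteq Y$. For $z\in Y\setminus Y'$, each term of the sum is $O(\eta')$. Thus $f_{S\cup Y'}(z)\le-2+o(1)$ as $\eta'\to0$, uniformly in $Y'$ and $z$. □

**Theorem 2** *If $\lambda\ge1/(q-1)$, the SVM does not identify $L_0$ in the limit. Moreover, for every sequence $\rho_m\to0$ there is a distribution $D$ such that $e_m(L_0,D)\ge\rho_m$ for infinitely many $m$.*

**Proof.** Proposition 1, with $Y'=\emptyset$, gives an increasing sequence of finite samples that exhausts $\Sigma^*$ and on each of which the hypothesis is wrong. Enumerating these samples in turn proves the first claim.

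For the second, we mix distributions at separated scales, as is usual in slow-rate arguments [1,5]. Start with $p_1=1/2$ and $m_0=0$. At stage $k$, let $S_k$ be given by Proposition 1 and contain $\epsilon$ and all strings used at earlier stages. Choose $m_k>m_{k-1}$ with
$$\rho_{m_k}\le\frac{p_k}8,\qquad|S_k|\Big(1-\frac{p_k}{2|S_k|}\Big)^{m_k}\le\frac14.$$
Let $Y_k$ be the corresponding set of size $2m_k$, and put $p_{k+1}=p_k/(8m_k)$. Define $D$ by spreading mass $p_k/2$ uniformly on $S_k$ and mass $p_k/2$ uniformly on $Y_k$ for every $k$. The remaining mass goes to $\epsilon$.

The mass outside $S_k\cup Y_k$ is at most $2p_{k+1}\le1/(4m_k)$. So, with probability at least $1/2$, a sample of size $m_k$ contains $S_k$ and lies in $S_k\cup Y_k$. It then omits at least half of $Y_k$, and every omitted string of $Y_k$ is misclassified. Therefore $e_{m_k}(L_0,D)\ge p_k/8\ge\rho_{m_k}$. □

This behavior is as bad as it could be. The SVM errs only on unseen strings, so $e_m(L,D)\to0$ for every $D$.

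## 5 Identification in the Limit

We now show that the condition of Theorem 2 is exact. The set $U_v=\Sigma^*\setminus\text{Ш}(v)$ is closed under taking subsequences. Below the threshold it has finite weight, even when $\Sigma^*$ does not.

**Lemma 4 (Strings avoiding a subsequence)** *Suppose $\lambda(q-1)<1$, and let $v\in\Sigma^*$ and $\eta>0$. Then $\mu(U_v)<\infty$. For all large $\ell$, if $x\sim_\ell x'$ and at least one of $x,z$ lies in $U_v$, then $|K(z,x)-K(z,x')|\le\eta$.*

**Proof.** Matching $v$ greedily writes each string of $U_v$ as $u_0v[1]u_1\cdots v[j]u_j$, where $j<|v|$ and $u_i$ omits the letter $v[i+1]$. Hence
$$\mu(U_v)\le\sum_{j<|v|}\lambda^j\big(1-\lambda(q-1)\big)^{-j-1}<\infty.$$
Take $\ell\ge|v|$ such that the strings of $U_v$ longer than $\ell$ have total weight at most $\eta$. Then $x\in U_v$ if and only if $x'\in U_v$. Any string counted in just one of $K(z,x)$ and $K(z,x')$ thus lies in $U_v$ and is longer than $\ell$. □

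**Lemma 5 (Upward generalization)** *Suppose $\lambda(q-1)<1$, and let $L$ be PT. For all large $\ell$, the following holds for every finite $S$. If $x\in S$, $x\sim_\ell x'$ and $x\sqsubseteq x'$, then $y_{x'}f_S(x')>0$.*

**Proof.** Complementing $L$ negates $f_S$, so we may assume $\text{Ш}(v)\subseteq L$ for some $v$. All negative strings then lie in $U_v$. Apply Lemma 4 with $\eta=1/(2\Lambda)$, taking $\ell$ large enough that $y_x=y_{x'}$. By (1),
$$f_S(x')-f_S(x)=\sum_{z\in S}\alpha_zy_z\big(K(z,x')-K(z,x)\big).$$
If $x$ is negative, this has absolute value at most $\Lambda\eta=1/2$ by (2). If $x$ is positive, the terms with positive $z$ are nonnegative because $x\sqsubseteq x'$, and the other terms total at least $-1/2$. In both cases $y_{x'}f_S(x')\ge1/2$. □

**Theorem 3** *If $\lambda<1/(q-1)$, the SVM identifies every PT language $L$ in the limit. Moreover, for every $D$ there are $C,c>0$ such that $e_m(L,D)\le Ce^{-cm}$ for all $m$.*

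**Proof.** Take $\ell$ as in Lemma 5, and let $X\subseteq\Sigma^*$. Intersect $X$ with each class of $\sim_\ell$, and let $F$ collect the minimal elements of these intersections. By Higman's theorem, $F$ is finite. By Lemma 5, $L_S$ agrees with $L$ on $X$ whenever $S\supseteq F$.

Taking $X=\Sigma^*$ proves identification. Taking $X$ to be the support of $D$ gives $e_m(L,D)\le\sum_{x\in F}(1-D(x))^m$. □

## 6 Distribution-Free Guarantees

The constants in Theorem 3 depend on $D$. This section shows that a bound depending only on the target exists exactly when $\lambda\le1/q$.

### 6.1 Upper Bound

At $\lambda=1/q$ the kernel is unbounded, but its large values are nearly determined by its diagonal.

**Lemma 6 (The critical kernel)** *If $\lambda=1/q$ and $k=\min(\kappa(x),\kappa(z))$, then $K(x,z)\ge k-\sqrt{qk}$.*

**Proof.** Let $\omega$ be an infinite string of independent uniform letters. Let $\tau_x\le|x|+1$ be the length of its shortest prefix that is not a subsequence of $x$. Summing tail probabilities gives
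$$\mathrm E\,\tau_x=\kappa(x),\qquad\mathrm E\min(\tau_x,\tau_z)=K(x,z).$$

For $t<\tau_x$, let $R_t$ be the value of $\kappa$ on the suffix of $x$ that remains after the first $t$ letters of $\omega$ are matched greedily. Put $R_{\tau_x}=0$. Grouping the subsequences of a string $s$ by their first letter gives
$$\kappa(s)=1+\frac1q\sum_{c\text{ occurring in }s}\kappa(\text{the suffix of $s$ after its first }c).$$
So, given the past and $t\le\tau_x$, the decrement $\Delta_t=R_{t-1}-R_t$ has $q$ equally likely nonnegative outcomes with mean $1$. Its conditional variance is thus at most $q$. Since $\tau_x-\kappa(x)=\sum_{t\le\tau_x}(1-\Delta_t)$ is a sum of martingale differences, $\operatorname{Var}\tau_x\le q\,\kappa(x)$.

The variable $\sigma_x=k\tau_x/\kappa(x)\le\tau_x$ has mean $k$ and variance at most $qk$, and so does $\sigma_z=k\tau_z/\kappa(z)\le\tau_z$. Therefore
$$K(x,z)\ge\mathrm E\min(\sigma_x,\sigma_z)=k-\tfrac12\mathrm E|\sigma_x-\sigma_z|\ge k-\sqrt{qk}.\qquad\square$$

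**Lemma 7 (Comparison by norm)** *Suppose $\lambda\le1/q$, and let $0<\eta<1$. For all large $\ell$, if $x\sim_\ell x'$ and $\kappa(x)\le\kappa(x')$, then $K(z,x')\ge(1-\eta)K(z,x)$ for every $z$.*

**Proof.** Since $K\ge1$, the conclusion holds whenever the two kernel values differ by at most $\eta$. This settles the case $\lambda<1/q$, in which $\mu(\Sigma^*)<\infty$.

For $\lambda=1/q$, choose $v$ with $\kappa(v)\ge q/\eta^2$. If $x$ or $z$ lies in $U_v$, use Lemma 4. Otherwise, $k=\min(\kappa(z),\kappa(x'))$ is at least $q/\eta^2$ and at least $K(z,x)$. Lemma 6 then gives $K(z,x')\ge(1-\eta)k$. □

**Theorem 4** *If $\lambda\le1/q$, then for every PT language $L$ there is a constant $C$ such that $e_m(L,D)\le C/(m+1)$ for all $m$ and $D$.*

**Proof.** We first show that Lemma 5 holds with $\kappa(x)\le\kappa(x')$ in place of $x\sqsubseteq x'$. Assume again that $\text{Ш}(v)\subseteq L$. The argument for negative $x$ is unchanged.

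For positive $x$, write $f_S=f^+-f^-$ according to the labels in (1). Then $f^-\le\Lambda\mu(U_v)$. For small $\eta$ and large $\ell$, both independent of $S$, Lemmas 4 and 7 give
$$f_S(x')\ge(1-\eta)f^+(x)-f^-(x)-\Lambda\eta\ge1-\eta\big(1+\Lambda\mu(U_v)+\Lambda\big)>0. \tag{8}$$

Let $C$ be the number of classes of $\sim_\ell$. Draw $m+1$ strings and train on the first $m$. The last string can be misclassified only if its value of $\kappa$ is strictly smaller than that of every other draw in its class. At most $C$ of the draws have this property, so the bound follows by exchangeability. □

### 6.2 Lower Bound

Near-orthogonality of feature vectors is a known practical obstacle for string kernels [15]. For random strings, it occurs as soon as $\lambda>1/q$.

**Lemma 8 (Random strings)** *Suppose $\lambda q>1$, and let $x,x'$ be independent and uniform in $\Sigma^n$. Then $K(x,x')/\kappa(x)\to0$ in probability as $n\to\infty$.*

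**Proof.** For $0<p<1$, put
$$H(p)=-p\log p-(1-p)\log\frac{1-p}{q-1},\qquad d(p)=1+q(1-p).$$
At $p=1/q$, the function $(H(p)+\log\lambda)/d(p)$ equals $\log(\lambda q)/q>0$. Its derivative there is positive, because $H'(1/q)=0$ and $d'<0$. We can therefore fix $p$, $H_0<H(p)$, $d_0>d(p)$ and $\beta>1/q$ with
$$(H_0+\log\lambda)/d_0>\beta\log(\lambda q). \tag{9}$$

View $x$ as a prefix of an infinite uniform string $\omega$, and generate a string $u$ of length $k=\lfloor n/d_0\rfloor$ as follows. At each step, select the next unread letter of $\omega$ with probability $p$, and otherwise select one of the other $q-1$ letters uniformly. Append the selected letter to $u$, and read $\omega$ through the first unread occurrence of that letter.

The numbers of letters read at the successive steps are independent and identically distributed, with mean $d(p)$. Given $\omega$, the string $u$ determines all the selections. Its conditional probability is thus $p^J((1-p)/(q-1))^{k-J}$, where $J$ is binomial with parameters $k$ and $p$. By the law of large numbers, the event
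$$u\sqsubseteq x\quad\text{and}\quad\Pr(u\mid\omega)\le e^{-H_0k}$$
has probability tending to $1$. So, with probability tending to $1$ over $\omega$, its conditional probability is at least $1/2$. For such $\omega$, the string $x$ has at least $e^{H_0k}/2$ subsequences of length $k$, and $\kappa(x)\ge(\lambda e^{H_0})^k/2$.

The strings of length at most $\beta n$ have total weight $O((\lambda q)^{\beta n})$, which is then $o(\kappa(x))$ by (9). Each longer string is a subsequence of $x'$ with probability at most $\Pr(\mathrm{Bin}(n,1/q)>\beta n)=o(1)$. Hence $\mathrm E[K(x,x')\mid x]=o(\kappa(x))$ uniformly for these $x$, and Markov's inequality completes the proof. □

**Theorem 5** *If $\lambda>1/q$, the PT language $\Sigma^+$ satisfies $\sup_De_m(\Sigma^+,D)\to1$ as $m\to\infty$.*

**Proof.** Let $D$ give mass $p=m^{-1/2}$ to $\epsilon$ and spread the rest uniformly on $\Sigma^n$. Suppose $\epsilon\in S$, and put $t=-f_S(\epsilon)\ge1$. Then
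$$f_S(x)=-t+\sum_{z\in S\setminus\{\epsilon\}}\alpha_z\big(K(z,x)-1\big).$$
If $z\ne\epsilon$ and $\alpha_z>0$, then $f_S(z)=1$, so $\alpha_z(\kappa(z)-1)\le1+t\le2t$. It follows that
$$f_S(x)\le t\Big(-1+2\sum_{z\in S\setminus\{\epsilon\}}\frac{K(z,x)}{\kappa(z)}\Big).$$
Fix $m$ and let $n\to\infty$. By Lemma 8, a fresh uniform $x\in\Sigma^n$ is rejected with probability tending to $1$. Thus $\sup_De_m(\Sigma^+,D)\ge(1-p)(1-(1-p)^m)$, which tends to $1$. □

## 7 Conclusion

Finite linear separability does not ensure that the maximum-margin algorithm converges to a language. With the original subsequence kernel, the SVM finds $a^+b^+$ from the strings of length at most three, yet every finite sample can be extended by correctly labeled strings so that it loses the language. Convergence for all PT languages is restored exactly when $\lambda<1/(q-1)$, and distribution-free bounds exactly when $\lambda\le1/q$. Neither choice requires knowing the level of the target.

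We have not determined whether, for $\lambda=1$, the particular samples $\Sigma^{\le n}$ eventually yield every PT target. Nor do we know whether it is decidable if the SVM identifies a given PT language.

## Appendix

### A Soft Margins and Offsets

Suppose the algorithm minimizes $\frac12\|w\|^2$ plus $C$ times the total hinge loss, with $C\ge\Lambda$. By (2), the coefficients in (1) satisfy the additional condition $\alpha_z\le C$. The solution is therefore $w_S$, and all our results apply.

Theorems 2–5 also hold with an unpenalized offset $\beta$, that is, with $f_S=\beta+\langle w_S,\phi(\cdot)\rangle$. If $S$ has only one label, we take $f_S$ to be that constant. Condition (1) gains the equation $\sum_z\alpha_zy_z=0$, and (2) is unchanged. The proofs of Lemma 5 and Theorem 5 use (1) only through differences of scores and the equality constraints, so they stand as written. Three changes are needed elsewhere.

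1. In Section 3, take $h=2/(1+2\lambda)$, which is still at most $r$, and $\alpha_a=\alpha_b=h/\lambda$. Then $G=2\alpha_a$, so $W(a)=h/\lambda$ and $W(\epsilon)=0$. The coefficient $c_\epsilon=-1-h$ becomes the offset.
2. Lemma 2 is applied only to samples $S$ with both labels. Such a sample has an equality constraint of each label. Together with (5), these force the offsets for $S$ and $S\cup X$ to differ by $o(1)$.
3. Inequality (8) gains a term $\eta\beta$ on its right side. When both labels occur, a negative support vector gives $\beta\ge-1-\sqrt{\Lambda\mu(U_v)}$, so a smaller $\eta$ suffices.

### B The Perceptron

The perceptron starts from $w=0$ and adds $y_x\phi(x)$ whenever $y_x\langle w,\phi(x)\rangle\le0$. It has the same threshold $1/(q-1)$. Below that threshold its guarantee is independent of the data, even in the range where Theorem 5 denies such a guarantee to the SVM.

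**Theorem 6** *If $\lambda<1/(q-1)$, the number of perceptron updates on a PT target is bounded independently of the sequence of examples. Otherwise, some sequence of examples of $L_0$ forces infinitely many updates.*

**Proof.** For the first claim, assume $\text{Ш}(v)\subseteq L$. Let $P$ project on the coordinates in $V=U_v\cup\operatorname{supp}(w^\circ)$, a set of finite weight. Negative examples vanish outside $V$, so the coordinates of $w$ outside $V$ remain nonnegative. At each update, therefore,
$$y_x\langle Pw,P\phi(x)\rangle\le y_x\langle w,\phi(x)\rangle\le0.$$
Novikoff's argument [14] now applies to $Pw$. An update raises $\|Pw\|^2$ by at most $\mu(V)$ and $\langle Pw,w^\circ\rangle$ by at least $1$. There are thus at most $\Lambda\mu(V)$ updates.

For the second claim, put $z_n=z_{n,n}$ as in Lemma 3. The current score $f$ is always bounded. Suppose $f(z_n)\le0$ for all large $n$, as is true initially. Update on such a $z_n$ with $\kappa(z_n)>\sup|f|$. The new score $f'$ is positive on the negative strings $z_{n'}a$ for all $n'\ge n$. Update on one of these with $\kappa(z_{n'})>\sup|f'|$. The score is again negative on $z_{n''}$ for all $n''\ge n'$, and the process repeats. □
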